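\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{\textbf{Clone-independent rules without a two-voter veto\\ can cycle under feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which ranked voting rules bring an electorate to rest when the
slate is fixed and voters move toward each winner. Plurality, Borda,
Copeland and Minimax always do. We prove an impossibility theorem for
rules that are independent of clones, with ties broken by candidate
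index. Unless two voters can block all the others in a two-candidate
election, such a rule admits a cycle of profiles in which no voter ever
demotes the incumbent and the winner changes at every election. The
threshold of two voters is exact. If the rule is also Pareto efficient,
a cycle occurs in a spatial model of public spending for every
continuous attraction function, with a suitable slate and voter-specific
weights. In the Euclidean plane, with an attraction function fitted to
the example, we construct attracting cycles with permanent disagreement.
These cover instant runoff, Ranked Pairs, Schulze, Split Cycle, and every
margin-based clone-independent rule that extends majority rule.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two common aims of electoral reform are to remove vote splitting and to
reduce polarization. The standard formal version of the first is
\emph{independence of clones}: replacing a candidate by several similar
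ones should not change the prospects of anyone else. The second concerns
a sequence of elections, so it requires a model of how voters respond to
their outcomes.

\citet{Mukherjee2026} proposes such a model. After each election every
voter moves part of the way toward the winning platform. That paper
bounds the variance of voter positions and compares rules by simulation.
When its contraction factors stay uniformly below one and there are no
shocks, disagreement vanishes under every rule. This leaves open when the
choice of rule decides whether the electorate converges at all. On a
fixed slate, the question turns on whether the winner eventually stops
changing. We show that a guarantee of this kind conflicts with
independence of clones.

There are three main results. The first uses only the effect of feedback
on ballots: a voter who moves toward the incumbent does not demote the
incumbent. We say that a rule \emph{settles} if the winner is eventually
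constant under all such changes, with ties broken by candidate index.
Positional scoring rules, Copeland and Minimax settle.
Theorem~\ref{thm:main} shows that no clone-independent rule settles,
provided that two voters cannot block all the others in a two-candidate
election. It needs no anonymity, monotonicity or Condorcet condition.
The threshold is exact. In particular, majority rule with an odd number
$n$ of voters has a clone-independent extension that settles if and only
if $n\le3$.

Second, the impossibility holds for spatial electorates. Let the rule
also be Pareto efficient, and fix any continuous attraction function.
Theorem~\ref{thm:spending} gives a slate of spending plans and voters
with logarithmic utilities for whom the winner changes forever. If the
response preserves the order of distances and its pull weakens over some
range, two camps can also be kept a fixed distance apart.

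Third, we return to Euclidean preferences, as in the original model.
Theorem~\ref{thm:plane} gives attracting cycles with permanent
disagreement and at most six candidates in the plane. It covers instant
runoff, Ranked Pairs, Schulze, Split Cycle, and all margin-based
clone-independent extensions of majority rule. Here the number of voters
and the attraction function are part of the construction. Plurality
reaches consensus from the same starting positions. We do not prove the
Euclidean statement for every rule covered by Theorem~\ref{thm:main}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:model}
describes the dynamics and proves the impossibility theorem.
Section~\ref{sec:spatial} contains the two spatial results.

\subsection{Related Work}

\paragraph{Independence of clones.}
The axiom is due to \citet{Tideman1987}. It holds for instant runoff, for
Ranked Pairs with a voter as tie-breaker \citep{ZavistTideman1989}, for
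the rule of \citet{Schulze2011}, and for Split Cycle
\citep{HollidayPacuit2023}. \citet{BerkerEtAl2025} survey these rules and
compare the axiom with composition consistency. \citet{FreemanEtAl2014}
use it to single out instant runoff among runoff scoring rules.
\citet{Holliday2026} shows that it conflicts with the combination of the
Condorcet criterion, positive involvement and resolvability, which
involves adding voters. Our impossibility theorem holds for each fixed
electorate of at least five voters.

\paragraph{Monotonicity and repeated voting.}
The ballot changes we allow are the monotonic transformations of
\citet{Maskin1999}. Requiring the winner to survive all of them forces a
dictatorship among single-valued unanimous rules with at least three
candidates \citep{MullerSatterthwaite1977}. Settling asks much less,
since it permits any finite number of changes. Convergence is also the
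central question in iterative voting
\citep{MeirEtAl2010,LevRosenschein2016,KoolykEtAl2017}. There preferences
are fixed and ballots change strategically, and Borda and Copeland can
cycle. Here ballots are sincere and preferences change. Our
characterization of the rules that settle is a potential argument in the
style of \citet{MondererShapley1996}. The planar construction uses the
cancelling pairs of voters of \citet{McGarvey1953}, which
\citet{EscoffierEtAl2022} realized with candidates on a circle.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Ballots and clones}
There are $n$ voters. A \emph{profile} $P$ gives each voter a strict
ranking of a finite slate. A \emph{rule} $F$ assigns a nonempty set
$F(P)$ of candidates to every profile on every finite slate, and does not
depend on the candidates' names. Candidates carry distinct indices, and
the \emph{winner} $w(P)$ is the member of $F(P)$ with the lowest index.
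This is the tie-breaking convention of \citet{Mukherjee2026}.

A proper subset $S$ of the slate is a \emph{clone set} if its members are
consecutive on every ballot. Let $P/S$ be the profile in which $S$ is
contracted to one candidate $s$. The rule is \emph{independent of clones}
if, for every clone set,
\[
 F(P)\setminus S=F(P/S)\setminus\{s\},\qquad
 F(P)\cap S\ne\emptyset\iff s\in F(P/S).
\]
Selecting a fixed voter's favorite from $F(P)$ preserves this property,
so our results also cover that way of breaking ties.

The rule has \emph{no two-voter veto} if, in every two-candidate
election, a candidate ranked first by all but at most two voters is the
only member of $F(P)$. Any rule that extends majority rule has this
property when $n\ge5$. The rule is \emph{Pareto efficient} if it never
selects a candidate to whom all voters prefer the same rival.

The \emph{margin} of $a$ over $b$ is the number of voters preferring $a$
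to $b$ minus the number preferring $b$ to $a$. A rule defined for all
electorate sizes is \emph{margin-based} if it depends only on the margins.

\subsection{Positions and disagreement}
In a spatial election, voter positions $x_i$ and distinct platforms lie
in a compact convex set $\Omega\subset\R^p$. We identify each candidate
with its platform. Voter $i$ ranks platforms by a utility $U_i(x_i,c)$,
breaking ties by index. We use two standard forms:
\begin{align}
 U_i(x,c)&=\langle x,c\rangle-\tfrac12\norm{c}^2, \label{eq:euclid}\\
 U_i(x,c)&=\sum_{k}\sigma_{ik}\,(x_k\log c_k-c_k),\qquad \sigma_{ik}>0.
 \label{eq:spend}
\end{align}
The first ranks platforms by Euclidean distance. In the second, $\Omega$
lies in the positive orthant, $c_k$ is spending on public good $k$, and
$\sigma_{ik}$ is the voter's tax price for that good. Both are uniquely
maximized at $c=x$. Both are also affine in $x$, so they give
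intermediate preferences in the sense of \citet{Grandmont1978}.

Disagreement in round $t$ is the variance of the voter positions,
\begin{equation}
 D_t=\frac1{2n^2}\sum_{i,j}\norm{x_{i,t}-x_{j,t}}^2 .
 \label{eq:pairs}
\end{equation}

\section{Model and Analysis}
\label{sec:model}

\subsection{Voter updates and feedback steps}
We use the winner-only response of \citet{Mukherjee2026}, with a fixed
slate and no shocks. After $w$ is elected, voter $i$ moves to
\begin{equation}
 x_i'=x_i+g(\norm{x_i-w})\,(w-x_i).
 \label{eq:voter}
\end{equation}
The attraction function $g$ is continuous on $[0,\infty)$ and satisfies
$0<\eta_{\min}\le g\le\eta_{\max}<1$. Write $\eta=g(\norm{x_i-w})$ for the
step size. For any rival $c$,
\[
 U_i(x_i',w)-U_i(x_i',c)
 =(1-\eta)[U_i(x_i,w)-U_i(x_i,c)]+\eta[U_i(w,w)-U_i(w,c)].
\]
The last bracket is positive. A rival ranked below $w$ therefore stays
below $w$, although the rivals may change order among themselves.

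Accordingly, call $P\to P'$ a \emph{feedback step} if, on each ballot,
every candidate above $w(P)$ in $P'$ is also above $w(P)$ in $P$. A rule
\emph{settles} if the winner is eventually constant along every infinite
sequence of feedback steps, on every indexed slate. A \emph{feedback
cycle} is a periodic sequence of feedback steps in which the winner
changes at every step.

\subsection{The rules that settle are those that maximize a score}
Let $W_P(c)$ list, voter by voter, the set of candidates ranked below
$c$. A \emph{monotone score} for $c$ is a real function $\phi_c$ of this
list that does not decrease when any of the sets grows.

\begin{proposition}[Score characterization]
\label{prop:score}
A rule settles if and only if each indexed slate has monotone scores such
that $w(P)$ is always the lowest-indexed maximizer of $\phi_c(W_P(c))$.
Under such a rule, every trajectory of \eqref{eq:voter} converges to
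consensus at one platform, and every voter travels a finite distance.
\end{proposition}

\begin{proof}
Suppose the scores exist. A feedback step does not lower the incumbent's
score. A new winner therefore has a higher score than the old winner had,
or the same score and a lower index. This can happen only finitely often.
Once the winner is constant, each voter's distance to it is multiplied by
at most $1-\eta_{\min}$ in every round. The spatial claims follow.

Conversely, suppose the rule settles. Let $N(P)$ be the largest number of
changes of winner along a sequence of feedback steps ending at $P$. It is
finite, since otherwise some profile would recur with a change in
between, and we could repeat that segment forever. Put
\[
 \phi_c(W)=\max\{N(Q): w(Q)=c,\ W_Q(c)\subseteq W\},
\]
where inclusion is voter by voter and an empty maximum is $-1$. These
scores are monotone. The score of $w(P)$ at $P$ is at least $N(P)$. If
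$c\ne w(P)$, every $Q$ in the maximum for $W=W_P(c)$ gives a feedback step
$Q\to P$ that changes the winner, so $N(Q)<N(P)$. Hence $w(P)$ is the
unique maximizer.
\end{proof}

Plurality, Borda and all other positional scores with nonincreasing
weights are monotone. So are the Copeland score, which counts majority
victories, and the Minimax score, which is a candidate's worst margin.
All these rules guarantee consensus for every attraction function.

\subsection{Independence of clones forces a cycle}

\begin{theorem}[Impossibility]
\label{thm:main}
Let $n\ge5$. Every rule that is independent of clones and has no
two-voter veto admits a feedback cycle on some indexed slate.
\end{theorem}

The proof first finds winners who lose a pairwise contest almost
unanimously. It uses them to arrange candidates in a queue. If the front
of the queue is never selected, the queue can rotate forever. If it is
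selected even once, cloning produces a cycle of length four.

\begin{proof}
Label the voters by $\Z_n$.

\emph{Step 1: winners with a large defeat.}
Take candidates $a_k$, $k\in\Z_n$, and let voter $i$ rank them
\[
 a_i\succ a_{i+1}\succ\cdots\succ a_{i-1}.
\]
Every voter except $j$ prefers $a_{j-1}$ to $a_j$. For a set $L$ of one or
two voters, form $Q_L$ by adding a candidate $z$, ranked first by the
voters in $L$ and last by all others. The $a_k$ form a clone set.
Contracting it gives a two-candidate election in which only $L$ supports
$z$, so $z\notin F(Q_L)$. Choose a voter $\iota(L)$ such that
\[
 a_{\iota(L)}\in F(Q_L).
\]

\emph{Step 2: the queue.}
The map $(L,k)\mapsto(\{\iota(L),k+1\},k+1)$, with $k\in\Z_n$, acts on a
finite set and so has a periodic orbit. Its period $K$ is a multiple of
$n$. This gives a $K$-periodic sequence $(L_t)_{t\in\Z}$ of sets of one or
two voters such that
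\begin{equation}
 \iota(L_t)\in L_{t+1},\qquad
 L_t\cup\cdots\cup L_{t+K-1}=\Z_n\qquad\text{for every }t.
 \label{eq:queue}
\end{equation}
Voter $i$ divides $\Z$ into blocks by cutting between $t$ and $t+1$
whenever $i\in L_t$. She prefers earlier blocks to later blocks, and
within a block she prefers larger integers. These rankings are invariant
under translation by $K$. By \eqref{eq:queue}, every voter prefers $u$ to
$u+K$.

Restrict the rankings to $\{t,\ldots,t+K-1\}$ and name the candidates by
their residues modulo $K$. This is a profile $P_t$ on the slate $\Z_K$,
and it depends only on $t$ modulo $K$. Fix any indexing of this slate.

\emph{Step 3: the case $t\notin F(P_t)$ for every $t$.}
Represent $w(P_t)$ by an integer $t'$ with $t<t'<t+K$. We obtain $P_{t'}$
from $P_t$ by replacing each $u$ with $t\le u<t'$ by $u+K$. Each
replacement is lower in every voter's ranking of $\Z$, and $t'$ is not
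replaced. Thus $P_t\to P_{t'}$ is a feedback step. The map
$t\mapsto w(P_t)$ on $\Z_K$ has no fixed point, and any of its periodic
orbits gives a feedback cycle.

\emph{Step 4: the case $t\in F(P_t)$ for some $t$.}
Write $r$ for candidate $t$, $s$ for candidate $t+1$, and $Y$ for the
other candidates of $P_t$. Put $L=L_t$ and $j=\iota(L)$. The definition of
the rankings and \eqref{eq:queue} give two facts about $P_t$:
\begin{enumerate}
\item[(a)] the voters who prefer $r$ to $s$ are exactly those in $L$;
\item[(b)] voter $j$ prefers $s$ to every member of $Y$.
\end{enumerate}
Form a new slate from $r$, $s$, two disjoint copies $Y_0,Y_1$ of $Y$, and
a set $Z$ of $n-2$ further candidates. Give $r$ the lowest index and $s$
the next. For $b\in\{0,1\}$, define two profiles on this slate.
\begin{itemize}
\item For $A_b$, start from $P_t$ and rename $Y$ as $Y_b$. Replace $s$ by
the clone set $\{s\}\cup Y_{1-b}\cup Z$, with $s$ first within it on every
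ballot.
\item For $B_b$, start from $Q_L$. Rename $a_j$ as $s$, replace $a_{j-1}$
by the clone set $Y_{1-b}$, and use $Z$ to name the remaining $a_k$.
Replace $z$ by the clone set $\{r\}\cup Y_b$, with $r$ first within it on
every ballot.
\end{itemize}
Orders within clone sets are otherwise arbitrary. Independence of clones
gives $r\in F(A_b)$, $s\in F(B_b)$ and $r\notin F(B_b)$. Hence $w(A_b)=r$
and $w(B_b)=s$.

We check that $A_b\to B_b$ is a feedback step. In $B_b$, the voters in $L$
rank $r$ first. Every other voter ranks exactly $\{s\}\cup Y_{1-b}\cup Z$
above $r$. By (a), she also ranks this set above $r$ in $A_b$.

Next we check $B_b\to A_{1-b}$. By (a) and (b), a candidate above $s$ on a
ballot of $A_{1-b}$ is either $r$, for a voter in $L$, or a member of
$Y_{1-b}$, for a voter other than $j$. In $B_b$, the voters in $L$ rank $r$
first, and all voters other than $j$ rank $Y_{1-b}$ above $s$. This is
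therefore a feedback step as well, and
\[
 A_0\to B_0\to A_1\to B_1\to A_0
\]
is a feedback cycle with winners $r,s,r,s$.
\end{proof}

Together with Proposition~\ref{prop:score}, the theorem has a consequence
for single elections. It gives a common reason why positional scoring
rules, Copeland and Minimax are all sensitive to clones.

\begin{corollary}[No clone-independent score]
For $n\ge5$, a rule that selects the maximizers of monotone scores on
every slate and has no two-voter veto is not independent of clones.
\end{corollary}

\subsubsection{The two-voter threshold is exact}
A single-valued monotone rule for two candidates is described by its
\emph{winning coalitions}. This family is closed under enlargement and
contains exactly one of each coalition and its complement.

\begin{theorem}[Which two-candidate rules extend]
\label{thm:converse}
Let $n\ge2$. A single-valued monotone two-candidate rule extends to a
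clone-independent rule that settles if and only if some two voters form a
winning coalition. In that case there is a single-valued, Pareto
efficient extension whose winner changes at most $K-1$ times along any
sequence of feedback steps on $K$ candidates.
\end{theorem}

\begin{proof}
If no pair is winning, the complement of every pair is winning. Then
$n\ge5$, no extension has a two-voter veto, and Theorem~\ref{thm:main}
applies.

Suppose $\{i,j\}$ is winning. Say that $c$ \emph{prevails over} $c'$ if
the voters preferring $c$ form a winning coalition. Call $c$
\emph{eligible} if it prevails over every candidate whom voter $i$ ranks
above it. Voter $i$'s favorite is always eligible. Elect the eligible
candidate whom voter $i$ ranks \emph{lowest}. On two candidates this is
the given rule. A Pareto-dominated candidate is never eligible.

Contracting a clone set $S$ does not affect the eligibility of other
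candidates. The contracted candidate is eligible exactly when voter $i$'s
favorite in $S$ is eligible, and this holds whenever any member of $S$ is
eligible. Since $S$ is consecutive on voter $i$'s ballot, the rule is
independent of clones.

After a feedback step the incumbent $c$ remains eligible. A new winner
$c'$ is therefore below $c$ for voter $i$ and prevails over $c$. Since
$\{i,j\}$ is winning, voter $j$ must prefer $c'$ to $c$. The winner's
position on voter $j$'s ballot thus never worsens, and it improves at
each change.
\end{proof}

\section{Cycles in Spatial Elections}
\label{sec:spatial}

A feedback step allows more ballot changes than a particular spatial
electorate may be able to produce. We now show that cycles also occur
when all changes come from the update \eqref{eq:voter}.

\subsection{Spending elections can cycle under every attraction function}
Write $\varphi(d)=d\,g(d)$ for the distance moved by a voter at distance
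$d$ from the winner, and $\psi(d)=d-\varphi(d)$ for the distance that
remains.

\begin{theorem}[Cycles for a given response]
\label{thm:spending}
Let $n\ge5$, and let $F$ be Pareto efficient and independent of clones,
with no two-voter veto. For every attraction function $g$ there are a
policy space, an indexed slate, utilities of the form \eqref{eq:spend},
and initial positions whose trajectory is periodic and changes the winner
in every round. Every voter travels an infinite distance.

Suppose also that $\psi$ is nondecreasing and that
$\varphi(d_-)>\varphi(d_+)$ for some $d_-<d_+$. Given any division of the
voters into camps with shares $\pi$ and $1-\pi$, the example can be chosen
so that
\[
 D_t\ge\pi(1-\pi)(d_+-d_-)^2\qquad\text{for every }t.
\]
\end{theorem}

The extra conditions hold, for example, for $g(d)=0.05+0.9e^{-d^2}$. Some
condition is needed for the last claim, because a constant $g$ makes
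$D_t$ decay geometrically under every rule.

The proof uses a numerical representation of each voter's ballots, which
we construct in Appendix~\ref{app:loss}.

\begin{lemma}[Losses along a cycle]
\label{lem:loss}
Fix a voter and a feedback cycle $(P_t)$ of period $\tau$ whose winners
$w_0,\ldots,w_{\tau-1}$ are distinct. For any $\tau$-periodic step sizes
$\eta_t\in(0,1)$, there are $\tau$-periodic functions $V_t$ on the slate
and a matrix $\Theta$ with the following properties. The ballot in $P_t$
lists the candidates by strictly increasing $V_t$. The matrix has zero
diagonal and positive off-diagonal entries, depends continuously on the
step sizes, and satisfies
\begin{equation}
 V_{t+1}(c)=(1-\eta_t)V_t(c)+\eta_t\,\Theta(w_t,c).
 \label{eq:loss}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spending}]
\emph{Step 1: distinct winners.}
Take a cycle from Theorem~\ref{thm:main} and traverse it twice, so that
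its length $\tau$ is even. Replace each candidate $c$ by clones $(c,t)$,
$t\in\Z_\tau$, indexed consecutively in the original order of the
candidates. In each profile, let all voters order each clone set alike.
In rounds $t$ and $t+1$, put $(w_t,t)$ first among the clones of $w_t$.
These requirements are compatible because consecutive winners differ.
Independence of clones places the round-$t$ winner among the clones of
$w_t$, and Pareto efficiency makes it $(w_t,t)$. Each step is still a
feedback step.

We may thus assume that the cycle has even length and distinct winners.
Let $K$ be the size of its slate. Let $\mathcal T$ be the set of matrices
given by Lemma~\ref{lem:loss}, over all voters and all step sizes in
$[\eta_{\min},\eta_{\max}]^\tau$. It is a compact set of matrices with
positive off-diagonal entries.

\emph{Step 2: the platforms.}
We use one good labelled $0$ and one good for each ordered pair $(a,b)$
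of distinct candidates. Fix $\Delta,\epsilon>0$ and a large $R$. On good
$0$, the winners $w_t$ with $t$ even spend $1+\Delta$ and all other
candidates spend $1$. On good $(a,b)$, candidate $a$ spends $\epsilon$,
candidate $b$ spends $\epsilon e^{-R}$, and all others spend $\epsilon/R$.
Take $\Omega=[1,1+\Delta]\times[\epsilon e^{-R},\epsilon]^{K(K-1)}$.

For platforms $c$ and $c'$,
\[
 U_i(c,c)-U_i(c,c')=\sum_k\sigma_{ik}\,\beta(c_k,c_k'),\qquad
 \beta(y,z)=y\log(y/z)-y+z\ge0 .
\]
The function $\beta$ is homogeneous of degree one, and
\[
 \beta(1,e^{-R})=R-1+e^{-R},\qquad \beta(1,1/R)\le\log R,\qquad
 \beta(1/R,e^{-R})\le1 .
\]
Also $\beta(y,z)\le1$ when $y\le z\le1$. Consider the matrix
$(\beta(c_k,c'_k))_{c,c'}$ for the good $k=(a,b)$, divided by
$\epsilon R$. It does not depend on $\epsilon$. As $R\to\infty$ it tends
to the matrix with a one in position $(a,b)$ and zeros elsewhere.

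By compactness of $\mathcal T$, we can therefore fix $R$ so that these
matrices form a basis of the zero-diagonal matrices in which every
$\Theta\in\mathcal T$ has positive coefficients. The coefficients remain
positive after we subtract from $\Theta$ a small positive multiple of the
matrix for good $0$. So for every $\Delta$, $\epsilon$ and
$\Theta\in\mathcal T$, there are positive weights $\sigma_{ik}$ with
\begin{equation}
 U_i(c,c)-U_i(c,c')=\Theta(c,c')\qquad\text{for all platforms }c,c'.
 \label{eq:match}
\end{equation}

\emph{Step 3: the voters.}
Apply \eqref{eq:voter} with the prescribed policies
$w_0,\ldots,w_{\tau-1}$. The composition maps $\Omega$ continuously into
itself, so Brouwer's theorem gives a periodic orbit. Assign any such orbit
$(x_t)$ to voter $i$, and let $\eta_t$ be its step sizes. Take $V_t$ and
$\Theta$ from Lemma~\ref{lem:loss}, and choose her weights to satisfy
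\eqref{eq:match}.

Put $E_t(c)=U_i(x_t,c)+V_t(c)$. Since utility is affine in the voter's
position, \eqref{eq:loss} and \eqref{eq:match} give
\[
 E_{t+1}(c)=(1-\eta_t)E_t(c)+\eta_t\,U_i(w_t,w_t).
\]
Each difference $E_t(c)-E_t(c')$ is periodic and is multiplied by
$1-\eta_t$ in round $t$, so it is zero. The voter's sincere ballot at
$x_t$ is therefore her ballot in $P_t$. Doing this for every voter makes
$w_t$ the actual winner in round $t$. Consecutive winners differ, so each
voter moves in at least one of any two consecutive rounds. Her total
travel is infinite by periodicity.

\emph{Step 4: two camps.}
Under the extra conditions, choose $\Delta$ with
\[
 d_++\psi(d_-)<\Delta<d_-+\psi(d_+).
\]
This is possible because $\varphi(d_-)>\varphi(d_+)$. Let $e_t(x)$ be the
distance from $x$ to $w_t$ in coordinate $0$. On $\Omega$ we have
$e_{t+1}=\Delta-e_t$ and $e_t(x)\le\norm{x-w_t}\le e_t(x)+K\epsilon$. If
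$x'$ is the update of $x$ in round $t$, uniform continuity of $g$ on
bounded intervals gives
\[
 e_{t+1}(x')=\Delta-\psi(e_t(x))+o(1)\qquad(\epsilon\to0),
\]
uniformly in $x$. Since $\psi$ is nondecreasing, for small $\epsilon$ the
update sends $\{e_t\le d_-\}$ into $\{e_{t+1}\ge d_+\}$ and sends
$\{e_t\ge d_+\}$ into $\{e_{t+1}\le d_-\}$.

As $\tau$ is even, a full period maps each of the nonempty boxes
$\{e_0\le d_-\}$ and $\{e_0\ge d_+\}$ into itself. Each box contains the
start of a periodic orbit, and these two orbits are always at least
$d_+-d_-$ apart. Assign one to each camp in Step 3 and apply
\eqref{eq:pairs}.
\end{proof}

\subsection{Euclidean electorates can stay divided}
Instant runoff repeatedly eliminates a candidate with the fewest first
places. For Ranked Pairs, Schulze and Split Cycle we need only one
property. A \emph{majority path} follows positive margins, and its
\emph{strength} is its smallest margin. Suppose the margin of $y$ over
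$z$ is positive and exceeds the strength of every majority path from $z$
to $y$. Then $z$ loses under all three rules. Ranked Pairs locks in this
defeat, $y$ has the stronger beatpath under Schulze, and Split Cycle does
not discard the defeat.

\begin{theorem}[Attracting cycles in the plane]
\label{thm:plane}
Let $F$ be either
\begin{enumerate}
\item[(i)] a margin-based rule that is independent of clones and extends
majority rule on two candidates, or
\item[(ii)] instant runoff, Ranked Pairs, Schulze or Split Cycle, with any
method of breaking ties.
\end{enumerate}
There are an indexed slate of at most six platforms in the unit disc, an
electorate with Euclidean preferences, and a smooth attraction function
for which \eqref{eq:voter} has an attracting orbit of period three. On
every trajectory starting near this orbit, the winner changes in every
round and $D_t$ is bounded away from zero.
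\end{theorem}

\begin{proof}
Place candidates $w_0,a,b,w_1,c,w_2$ on the unit circle at angles
\[
 0^\circ,\quad 12^\circ,\quad 25^\circ,\quad 150^\circ,\quad
 170^\circ,\quad 270^\circ,
\]
respectively. We will make $w_j$ win in \emph{phase} $j$, the rounds
congruent to $j$ modulo three. The triangle $w_0w_1w_2$ has unequal sides
and contains the circle of radius $1/4$ about the origin in its interior.
The fifteen pairwise sums of the angles are distinct modulo $360^\circ$,
so the fifteen bisectors are distinct lines through the origin. In order
of increasing distance, the candidates are
\begin{equation}
\begin{aligned}
 &\text{from }w_0:\quad w_0,\ a,\ b,\ w_2,\ w_1,\ c;\\
 &\text{from }w_1:\quad w_1,\ c,\ w_2,\ b,\ a,\ w_0;\\
 &\text{from }w_2:\quad w_2,\ w_0,\ c,\ a,\ b,\ w_1.
\end{aligned}
\label{eq:orders}
\end{equation}

\emph{Step 1: two kinds of voter.}
For now, let each voter have her own three step sizes. Take an interior
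point of the triangle and a number $\rho>1$. In phase $j$, multiply its
barycentric coordinate at $w_j$ by $\rho$ and renormalize. This is a step
toward $w_j$ of size in $(0,1)$. Three such steps return to the starting
point, and the orbit is arbitrarily small when $\rho$ is near one. A small
orbit through a point on no bisector gives a \emph{fixed voter}, whose
ballot never changes.

Now suppose that
\begin{equation}
 w_{j-1}\text{ is closer to }y\text{ than to }z,\qquad
 w_j\text{ is closer to }z\text{ than to }y.
 \label{eq:swing}
\end{equation}
Take a small orbit whose phase-$j$ position is on the bisector of $y$ and
$z$, at radius $1/4$ on either ray. By \eqref{eq:swing}, the preceding and
following positions are both strictly on the side of $z$. Move the orbit
slightly toward the side of $y$. This gives a \emph{swing voter}, who
prefers $y$ to $z$ in phase $j$ only and never changes another comparison.

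\emph{Step 2: the margins.}
We arrange the majority relations in Table~\ref{tab:margins}. By
\eqref{eq:orders}, each of the seven temporary relations satisfies
\eqref{eq:swing} for its phase. Use eight swing voters for each of them,
so that the margin in that phase is $16$ higher than in the other two.

We can then add any even constant to any one margin. Take the two points
of radius $1/4$ on the bisector of $y$ and $z$, move both slightly toward
$y$, and put a fixed voter at each. Both prefer $y$ to $z$, and they
disagree on every other pair. The swing voters contribute even amounts to
all margins. Hence we can give each temporary relation margin $8$ in its
phase and $-8$ otherwise, and give each permanent relation any positive
even margin.

\begin{table}[htbp]
\centering
\caption{Majority relations for all fifteen pairs. An arrow points from
the majority winner to the loser. A temporary relation is reversed in the
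other two phases.}
\label{tab:margins}
\begin{tabular}{ll}
\toprule
When & Relations\\
\midrule
Every phase & $\{w_1,w_2,a,b\}\to w_0$,\quad $\{w_1,c\}\to w_2$,\quad
 $b\to w_1$,\quad $w_1\to a$\\
Phase 0 only & $c\to w_1$,\quad $c\to b$\\
Phase 1 only & $a\to b$,\quad $a\to w_2$,\quad $a\to c$,\quad $b\to w_2$\\
Phase 2 only & $c\to w_0$\\
\bottomrule
\end{tabular}
\end{table}

In each phase, three classes form a majority cycle and beat all the
remaining candidates, whom we call outsiders:
\begin{equation}
\begin{array}{lll}
 \text{phase 0:} & w_0\to c\to\{w_1,w_2,a,b\}\to w_0, & \text{no outsiders};\\
 \text{phase 1:} & w_1\to a\to b\to w_1, & \text{outsiders }w_0,w_2,c;\\
 \text{phase 2:} & w_2\to b\to\{w_1,c\}\to w_2, & \text{outsiders }w_0,a.
\end{array}
\label{eq:classes}
\end{equation}

\emph{Step 3: the rules in (i).}
Give every permanent relation margin $8$. A set whose members have the
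same margin against each nonmember is a clone set in some profile with
the same margins. To see this, realize its internal margins and the
contracted margins by cancelling pairs as in \citet{McGarvey1953},
equalize the numbers of voters by adding pairs of opposite ballots, and
substitute one profile into the other. A margin-based rule therefore
allows us to contract any such set.

Contracting the outsiders to one candidate and the three classes to
another shows that no outsider is selected. If we instead contract each
class separately, the margins are invariant under rotation of the three
classes. The rule does not depend on names, so it selects from all three.
Thus in phase $j$ it selects $w_j$ and no outsider. Give the three lowest
indices to $w_0,w_2,w_1$, in that order. By \eqref{eq:classes}, the winner
in phase $j$ is $w_j$.

\emph{Step 4: Ranked Pairs, Schulze and Split Cycle.}
Give the permanent defeats of $w_0$, $w_2$ and $w_1$ margins $2$, $4$ and
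$6$, respectively, and give $w_1\to a$ margin $8$. In phase $j$, every
defeat of $w_j$ now has a smaller margin than every relation represented
by the first two arrows in that row of \eqref{eq:classes}.

A candidate in the second or third class is beaten by the preceding
class. Any majority path back to that class uses a defeat of $w_j$, and so
has smaller strength. An outsider is beaten by $w_j$ and has no path back.
Every candidate except $w_j$ therefore loses under all three rules.

\emph{Step 5: instant runoff.}
For this rule keep only $w_0,w_1,w_2$ and use a different electorate of 29
voters. Take eight fixed voters with ballot $w_1\succ w_0\succ w_2$, five
with $w_2\succ w_1\succ w_0$, and nine with $w_0\succ w_2\succ w_1$. Add
five swing voters who rank $w_1$ last and prefer $w_0$ to $w_2$ only in
phase 1. Add two who rank $w_0$ last and prefer $w_1$ to $w_2$ only in
phase 2. Both kinds satisfy \eqref{eq:swing}, and the choice of ray puts
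the third candidate last. The counts are as follows.
\begin{center}
\begin{tabular}{cccl}
\toprule
Phase & First places of $(w_0,w_1,w_2)$ & Eliminated & Final round\\
\midrule
0 & $(9,8,12)$ & $w_1$ & $w_0$ wins, 17 to 12\\
1 & $(14,8,7)$ & $w_2$ & $w_1$ wins, 15 to 14\\
2 & $(9,10,10)$ & $w_0$ & $w_2$ wins, 19 to 10\\
\bottomrule
\end{tabular}
\end{center}

\emph{Step 6: one attraction function.}
A voter's three step sizes determine a unique periodic orbit. Her squared
distance to $w_j$ in phase $j$ is a rational function of those step sizes.
When all three equal one, the three distances are the side lengths of the
triangle, so these functions are distinct. Each is nonconstant, because it
vanishes when the phase-$j$ step is one and the other two are zero.

A small generic perturbation of all voters' step sizes therefore makes
the $3n$ distances distinct without changing any ballot. Choose a smooth
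$g$, with values in a compact subinterval of $(0,1)$, that equals the
required step size on a neighborhood of each distance. Our orbits now
form a trajectory of \eqref{eq:voter}.

Near this trajectory the ballots and step sizes are unchanged. Each
voter's deviation is multiplied by at most $1-\eta_{\min}$ in every round,
so the orbit is attracting. The voters occupy distinct positions in each
of the three phases, so $D_t$ stays bounded away from zero nearby.
\end{proof}

The last step also shows that the cycle survives sufficiently small
bounded shocks. Without shocks, Proposition~\ref{prop:score} shows that
Plurality, Borda, Copeland and Minimax all reach consensus from the same
positions, with the same slate and attraction function.

\section{Conclusion}
\label{sec:conclusion}

On a fixed slate, attraction toward the winner produces consensus under
every rule that maximizes a monotone score. Independence of clones
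excludes all such scores unless two voters can block everyone else. When
a clone-independent rule has no such veto, there are electorates that
never demote the incumbent and still replace the incumbent at every
election. Under the conditions of Theorems~\ref{thm:spending}
and~\ref{thm:plane}, this turnover occurs in spatial elections and can
sustain disagreement forever.

These are statements about guarantees, and they do not estimate how often
cycles occur. They also rely on ranked ballots and on a fixed way of
breaking ties. Two questions remain open. One is whether every rule in
Theorem~\ref{thm:spending} cycles for some Euclidean electorate. The
other is how small the slate in Theorem~\ref{thm:main} can be.

\appendix
\section{Losses along a feedback cycle}
\label{app:loss}

We first represent the ballots by numbers that stay constant for the
incumbent and increase for every other candidate. We then rescale them to
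match the given step sizes.

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Extend the cycle to all $t\in\Z$, and let $K$ be the size of the slate.
Count ballot positions from the top. Let $\rho_t(c)$ be the position of
$c$ minus the position of $w_{t-1}$ on the voter's ballot in $P_t$. Call
$t$ a \emph{setback} if $\rho_t(w_t)>0$.

Setbacks exist. Otherwise $w_t$ would be above $w_{t-1}$ in every $P_t$.
Since a feedback step does not worsen the incumbent's position, the
winner's position would then improve in every round, which is impossible.
Let $m_t\ge1$ be the number of rounds since the last setback strictly
before $t$. Thus $m_{t+1}=1$ if $t$ is a setback, and $m_{t+1}=m_t+1$
otherwise. Define
\[
 \delta_t(c)=
 \begin{cases}
  Km_t+\rho_t(c), & \rho_t(c)>0,\\
  K^{-m_t}\rho_t(c), & \rho_t(c)\le0.
 \end{cases}
\]
These functions are $\tau$-periodic, increase strictly down the ballot,
and satisfy $\delta_{t+1}(w_t)=0$ and $-1<\delta_t\le Km_t+K-1$. We claim
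that
\begin{equation}
 \delta_{t+1}(c)>\delta_t(c)-\delta_t(w_t)\qquad(c\ne w_t).
 \label{eq:delta}
\end{equation}

Suppose $c$ is below $w_t$ in $P_{t+1}$. The left side exceeds
$Km_{t+1}$. The right side is less than $K$ if $t$ is a setback, and less
than $Km_t+K$ otherwise. In both cases it is less than $Km_{t+1}$.

Suppose instead that $c$ is above $w_t$ in $P_{t+1}$. The left side
exceeds $-K^{1-m_{t+1}}$. Because $P_t\to P_{t+1}$ is a feedback step, $c$
is also above $w_t$ in $P_t$. The right side is therefore at most $-1$ if
$t$ is a setback, and at most $-K^{-m_t}$ otherwise. In both cases it is
at most $-K^{1-m_{t+1}}$. This proves \eqref{eq:delta}.

For $t\ge0$, put
\[
 h_t(c)=\delta_t(c)+\sum_{u=0}^{t-1}\delta_u(w_u).
\]
Then $h_{t+1}(w_t)=h_t(w_t)$, and \eqref{eq:delta} gives
$h_{t+1}(c)>h_t(c)$ for $c\ne w_t$. Also $h_{t+\tau}=h_t+H$, where
$H=\sum_{u=0}^{\tau-1}\delta_u(w_u)$. The preceding inequalities force
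$H>0$.

Finally, put $\lambda_t=\prod_{u=0}^{t-1}(1-\eta_u)$ and
\[
 V_t(c)=\lambda_t\,\lambda_\tau^{-h_t(c)/H}.
\]
Since $\lambda_\tau<1$, the function $V_t$ increases strictly down the
ballot. Since $\lambda_{t+\tau}=\lambda_t\lambda_\tau$, it is
$\tau$-periodic. The winners are distinct, so we may define one row of
$\Theta$ for each of them by
\[
 \Theta(w_t,c)=\frac{\lambda_{t+1}}{\eta_t}
 \left(\lambda_\tau^{-h_{t+1}(c)/H}-\lambda_\tau^{-h_t(c)/H}\right),
 \qquad 0\le t<\tau .
\]
This entry is zero for $c=w_t$ and positive otherwise. It is continuous in
the step sizes and satisfies \eqref{eq:loss}. In each remaining row, set
the diagonal entry to zero and the others to one.
\end{proof}

\end{document}
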